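# The Price of Envy-Freeness for Graphical Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical instance, the agents are the vertices of a simple graph, the items are its edges, and only the endpoints of an edge can value it. Misra and Sethia showed that envy-freeness (EF), when achievable, never forces an item to be wasted in such an instance, and that it costs no utilitarian welfare for binary valuations. We determine its cost for additive valuations.

For $n$ agents with normalized utilities, the price of EF is asymptotic to $n/\ln n$ for utilitarian welfare, already for $\{0,1,d\}$-valuations with $d$ linear in $n$. It is asymptotic to $n/e$ for Nash welfare, and to $(1-p)^{1/p}n$ for the $p$-mean with any other fixed real $p<1$. Given one EF allocation, these ratios can be achieved in polynomial time. Improving their leading constants is NP-hard, even when the benchmark is the best EF allocation. Finally, for multigraphs and hypergraphs of fixed rank in which two agents share at most $\mu=o(n)$ items, the normalized utilitarian price is asymptotic to $n/\ln(n/\mu)$.

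## 1 Introduction

An allocation is envy-free if no agent prefers another agent's bundle to her own. Even when such an allocation exists, it can be inefficient. The *price of envy-freeness* is the worst-case ratio between the optimal welfare and the best welfare of an EF allocation. For indivisible items and normalized additive valuations, the utilitarian price is $\Theta(n)$ [6].

Graphical valuations, due to Christodoulou et al. [8], look far more benign. Misra and Sethia [13] proved that every EF allocation of a graphical instance can be made non-wasteful, and deduced that the utilitarian price of EF is $1$ for binary valuations. Among their directions for future work are prices of fairness beyond binary valuations, and extensions to multigraphs and hypergraphs.

We pursue these directions for exact envy-freeness. Call the fraction of her total value that an agent receives her *share*. We construct instances in which almost all agents could have shares close to $1$, while EF forces essentially the shares $1,\frac12,\frac13,\dots,\frac1n$. We then show that this harmonic profile is essentially the worst possible.

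**Our Contributions.** All results concern additive valuations and instances that admit an EF allocation. Welfare is computed from shares unless stated otherwise.

- On simple graphs, the price of EF for the $p$-mean welfare, for fixed real $p\le1$, is $(1+o(1))\rho_p(n)$, where
$$\rho_1(n)=\frac n{\ln n},\qquad \rho_0(n)=\frac ne,\qquad \rho_p(n)=(1-p)^{1/p}\,n\quad(p\ne0,1).$$
For $p=1$, the lower bound holds for $\{0,1,d\}$-valuations with $d=\lfloor n/3\rfloor$ (Theorem 1 and Corollary 1).
- A single allocation attains all these bounds. Any EF allocation on a simple graph can be improved in polynomial time to one whose $j$-th largest share is at least $1/(j+2)$ for every $j$ (Theorem 2).
- This algorithm is asymptotically optimal. Approximating the best EF welfare within $(1-\varepsilon)\rho_p(n)$ is NP-hard, even if an EF allocation is part of the input (Theorem 3).
- Suppose each item is valued by at most $r$ agents, for fixed $r\ge2$, and two agents value at most $\mu$ common items. Then the utilitarian price is $(1+o(1))\,n/\ln(n/\mu)$ if $\mu=o(n)$, and $\Theta(n)$ if $\mu=\Omega(n)$ (Corollary 2). Here EF may require waste, and the upper bound needs a different argument.

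**Additional Related Work.** The price of fairness originates in [4,6]. Kurz [10] showed that the price of EF drops when there are few items. For envy-freeness up to one item (EF1), the normalized utilitarian price is $\Theta(\sqrt n)$ [1,3]. Bu et al. [5] studied the approximability of welfare subject to EF1 and to envy-freeness up to any item (EFX).

On graphs, Li, Sun and Wang [12] showed that PROPm, a relaxation of proportionality, has price $2$. The complexity of deciding whether an EF orientation exists is studied in [9,11,13].

We use several known ideas. The reductions in [13] exploit the fact that an agent who loses her heavy edges may need all her light ones, and our construction iterates this device. Encoding a Boolean variable by a heavy edge follows [9,11]. Lemma 4 is known from graph balancing [7] (see also [12]), and Lemma 5 is due to Beck and Fiala [2].

## 2 Preliminaries

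**Model.** There is a set $N$ of $n$ agents and a set $M$ of items. Agent $i$ has a nonnegative additive valuation $u_i$ with $u_i(M)>0$. She *values* an item $g$ if $u_i(g)>0$. We write $u_i^{\max}=\max_g u_i(g)$. Her *share* from a set $S$ is $s_i(S)=u_i(S)/u_i(M)$. An allocation $\Phi=(\Phi_i)_{i\in N}$ is a partition of all of $M$.

**Graphical Instances.** In a graphical instance, $(N,M)$ is a simple graph and agents value only incident edges. An *orientation* gives each edge to one of its endpoints. More generally, in an *$(r,\mu)$-instance* each item is valued by at most $r$ agents, and any two agents value at most $\mu$ common items. Graphical instances are $(2,1)$-instances, and multigraphs of multiplicity $\mu$ give $(2,\mu)$-instances.

**Fairness Notions.** An allocation $\Phi$ is EF if $u_i(\Phi_i)\ge u_i(\Phi_j)$ for all $i,j$. We use the following observation throughout.

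**Lemma 1 ([13]).** *In any instance, an EF allocation gives each agent $i$ utility at least $u_i^{\max}$. In a graphical instance, every orientation with this property is EF.*

The first part holds because somebody holds $i$'s favourite item. The second holds because, in an orientation, $i$ values at most one item of any other bundle.

**Welfare Notions and Price of Fairness.** For real $p\le1$ with $p\neq0$, let
$$W_p(\Phi)=\Big(\frac1n\sum_i s_i(\Phi_i)^p\Big)^{1/p},$$
taken to be $0$ if $p<0$ and some share is $0$. Thus $W_1$ is the utilitarian welfare. The Nash welfare $W_0$ is the geometric mean of the shares, and the egalitarian welfare is their minimum.

The price of EF for $W_p$ on a class of instances is the supremum of
$$\frac{\max_\Phi W_p(\Phi)}{\max_{\Phi\text{ EF}}W_p(\Phi)}$$
over the $n$-agent instances in the class that admit an EF allocation. Using shares is the normalization of [3,6], and it has no effect on the Nash price. Proposition 1 covers the unnormalized utilitarian welfare used in [13].

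**Lemma 2.** *Fix a real $p\le1$. Suppose a vector in $[\frac1{2n},1]^n$ agrees with $(1,\frac12,\dots,\frac1n)$, after reordering, in all but $O(1)$ entries. Then its $p$-mean is $(1+o(1))/\rho_p(n)$.*

*Proof.* The sum $\sum_{j\le n}j^{-p}$ is asymptotic to $\ln n$ for $p=1$ and to $n^{1-p}/(1-p)$ for $p<1$. Changing one entry changes it by $O(1+n^{-p})$, which is negligible. For $p=0$, use $(n!)^{1/n}\sim n/e$, and note that changing one entry multiplies the geometric mean by $1+o(1)$. ∎

## 3 The Price of Envy-Freeness on Simple Graphs

A *staircase* is a graphical instance of the following form. Its vertices are the *steps* $a_0,a_1,\dots,a_k$ and a set $L$, the *landing*, which induces a cycle. We order the steps by index and put the landing last. An edge outside the cycle is *forward* for its earlier endpoint and *backward* for its later endpoint.

The only edge at $a_0$ is $a_0a_1$. Each step $a_j$ with $j\ge1$ has $f_j\ge1$ forward edges and $b_j\ge1$ backward edges. The valuations are as follows.

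- Agent $a_0$ and the landing agents value each incident edge at $1$.
- For $j\ge1$, agent $a_j$ values each forward edge at $1$ and each backward edge at $f_j$.

**Lemma 3.** *A staircase admits an EF allocation. In every EF allocation, each step receives all her forward edges, agent $a_j$ has share $1/(b_j+1)$ for $j\ge1$, and a landing agent $v$ has share $1/\deg(v)$.*

*Proof.* Give each step her forward edges and orient the cycle consistently. Each agent $i$ gets exactly $u_i^{\max}$, so this orientation is EF.

Now take any EF allocation. Agent $a_0$ must receive her only edge. If all steps before $a_j$ hold their forward edges, then $a_j$ has no backward edge. To reach utility $f_j$, she must hold all her forward edges. By induction, this applies to every step, and $a_j$ gets $f_j$ out of a total of $(b_j+1)f_j$.

Only the $|L|$ cycle edges remain. Each landing agent needs one of them, so she gets exactly one. ∎

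The *complete staircase* on $n$ agents has $k=n-4$, has a triangle as its landing, and contains all edges among $\{a_1,\dots,a_k\}\cup L$.

**Theorem 1.** *For every fixed real $p\le1$, the price of EF for $W_p$ on graphical instances is at least $(1-o(1))\rho_p(n)$. For $p=1$, it is at least $n/(\ln n+O(1))$, even for $\{0,1,d\}$-valuations with $d=\lfloor n/3\rfloor$.*

*Proof.* In the complete staircase, $b_1=1$ and $b_j=j-1$ for $j\ge2$. By Lemma 3, every EF allocation has the shares
$$1,\ \tfrac12,\ \tfrac12,\ \tfrac13,\ \dots,\ \tfrac1{n-4},\ \tfrac1{n-2},\ \tfrac1{n-2},\ \tfrac1{n-2}.$$
By Lemma 2, its welfare is $(1+o(1))/\rho_p(n)$.

Compare this with the following allocation. Agent $a_0$ gets her edge, and $a_1$ gets all her forward edges except $a_1a_2$. Every other edge outside the triangle goes to its later endpoint, and the triangle is oriented consistently.

Then $a_1$ has share at least $1/4$, and $a_2$ has share $1/2$. For $j\ge3$, agent $a_j$ has share $1-2/j$, and the landing agents have share $1-2/(n-2)$. So all shares are at least $1/4$, and all but $O(\sqrt n)$ of them are $1-o(1)$. Hence $W_p=1-o(1)$, which proves the first claim.

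For the second claim, take $k=d$ and $|L|=n-d-1$, and make $a_1,\dots,a_d$ a clique. Go repeatedly around the landing, joining $a_1$ to the first vertex, $a_2$ to the next two, and in general $a_j$ to the next $j$. Since $d\le|L|$, the graph is simple. We have $f_j=(d-j)+j=d$, so all values lie in $\{0,1,d\}$.

Each landing agent has at least $\lfloor d(d+1)/(2|L|)\rfloor=\Omega(n)$ backward edges. By Lemma 3, the shares in an EF allocation sum to $\ln n+O(1)$. Giving every agent her backward edges instead yields a sum of at least $n-\ln n-O(1)$. The ratio is at least $n/(\ln n+O(1))$. ∎

For the matching upper bound we need a known fact, whose short proof we include.

**Lemma 4 ([7,12]).** *Given a graph in which each vertex has nonnegative values for its incident edges, one can find in polynomial time an orientation with the following property. Every vertex receives at least half of what remains of her total value after deleting her best edge.*

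*Proof.* Each vertex sorts her edges by value, $x_1\ge x_2\ge\cdots$, and pairs the first with the second, the third with the fourth, and so on. Split her into one copy per pair, plus one copy for an unpaired edge.

The resulting graph is a disjoint union of paths and cycles. Orient each of them consistently. Every vertex receives one edge from each of her pairs, and so gets at least $x_2+x_4+\cdots\ge\frac12(x_2+x_3+\cdots)$. ∎

**Theorem 2.** *Given an EF allocation of a graphical instance, one can find in polynomial time an EF orientation in which nobody is worse off and, for every $j\le n$, the $j$-th largest share is at least $1/(j+2)$.*

*Proof.* As in [13], first move every edge held by a non-endpoint to an endpoint. No utility decreases, so the result is an EF orientation by Lemma 1.

Suppose the desired bound fails. Let $j$ be the first index at which it does, and put $\tau=1/(j+2)$. Let $P$ consist of the $j-1$ agents with the largest shares, and let $Q=N\setminus P$.

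An agent $i\in Q$ has share below $\tau$, so $s_i(g)<\tau$ for every edge $g$ by Lemma 1. At most $j-1$ edges join her to $P$. Her edges inside $Q$ therefore have total share at least $1-(j-1)\tau=3\tau$.

Reorient the edges inside $Q$ using Lemma 4. Every agent in $Q$ now has share at least $(3\tau-\tau)/2=\tau$, and the bundles of $P$ are unchanged. No utility has decreased, so the orientation is EF. The bound holds at indices below $j$ by the choice of $j$. It holds at all other indices because every share is now at least $\tau$. ∎

No allocation has welfare above $1$. Hence Theorems 1 and 2, together with Lemma 2, give the following.

**Corollary 1.** *For every fixed real $p\le1$, the price of EF for $W_p$ on graphical instances is $(1+o(1))\rho_p(n)$.*

Two objectives can be dominated by a single agent, and their prices are easier to determine.

**Proposition 1.** *On graphical instances with $n\ge4$ agents, the price of EF is $(n-1)/2$ for normalized egalitarian welfare and $n-1$ for unnormalized utilitarian welfare.*

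*Proof.* By Lemma 1, EF gives each agent a share of at least $1/(n-1)$. Also, an allocation in which all shares are at least $1/2$ is itself EF. These two facts give both upper bounds.

For the lower bounds, take a wheel whose hub values all spokes equally. Each rim agent values her clockwise rim edge at $K$, her other rim edge at $0$, and her spoke at $K+1$. The exception is one rim agent, who values her spoke at $0$.

An EF allocation exists, and it must give the hub exactly the exceptional spoke. In contrast, the hub could receive all spokes while every rim agent keeps a share of at least $K/(2K+1)$. Let $K\to\infty$ for the first claim, and scale up the hub's values for the second. ∎

## 4 Envy-Freeness and Welfare-Maximization

Deciding whether an EF allocation exists is NP-hard [13], so we assume that one is supplied. Theorem 2 then approximates the best EF welfare within $(1+o(1))\rho_p(n)$. Its analysis compares against the trivial bound $1$, and yet it cannot be improved. The reason is that releasing a single edge near the start of a staircase frees all the later steps.

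**Theorem 3.** *Fix a real $p\le1$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a graphical instance and an EF allocation, finds an EF allocation whose welfare $W_p$ is within a factor $(1-\varepsilon)\rho_p(n)$ of the best EF welfare for all large $n$. This holds even when all values are integers at most $n$.*

*Proof.* We reduce from SAT. By adding the clauses $x\vee\bar x$, we may assume that each literal $\ell$ occurs in $\mathrm{occ}(\ell)\ge1$ clauses. Let $c$ be the number of clauses.

The *gadget agents* are the literals, the clauses and one further agent $z$. Let $\gamma$ be their number, and put $q=\gamma^2$ and $n=q^C$. We choose the integer constant $C=C(p)$ so that $q^{2+2|p|}=o(n)$ and, if $p<1$, also $q^{1+|p|}=o(n^{1-p})$.

Start with the graph of the complete staircase on $n-\gamma$ agents, and add the following edges.

- A *variable edge* joins each pair of opposite literals. Each endpoint $\ell$ values it at $\mathrm{occ}(\ell)$.
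- Each clause is joined to its literals and to $z$. Both endpoints value these edges at $1$.
- The *trigger* joins $z$ to $a_{q+1}$. Agent $z$ values it at $c$, and it counts as a backward edge of $a_{q+1}$.
- Each of $a_1,\dots,a_q$ is joined to every gadget agent by a forward edge. A literal $\ell$ values each such edge at $\mathrm{occ}(\ell)$, a clause at $1$, and $z$ at $c$.

The staircase agents have valuations as in Section 3, with $f_j$ counting the new forward edges too. The graph is simple and has polynomial size.

To obtain an EF allocation, pick any truth assignment. Give each true literal her variable edge, and each false literal her edges to clauses. Give each clause her edges to $z$ and to true literals, and give $z$ the trigger. The steps take their forward edges, and the triangle is oriented consistently. This orientation is EF by Lemma 1, and we supply it with the instance.

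In every EF allocation, the induction of Lemma 3 gives $a_0,\dots,a_q$ all their forward edges. A gadget agent thus loses $q$ edges of maximum value and has at most $\gamma$ other edges. With Lemma 1, this puts her share in $[1/(2q),1/\gamma]$.

*Forward Direction.* Suppose the formula is satisfiable, and build the above orientation from a satisfying assignment. Now give $z$ all her edges to clauses, and give the trigger to $a_{q+1}$. Give every forward edge of $a_{q+1},a_{q+2},\dots$ to its later endpoint.

Each clause retains an edge to a true literal, agent $z$ has utility $c$, and each step after $a_q$ has a backward edge. So the new orientation is EF.

For $j\ge q+2$, agent $a_j$ has share $1-(q+1)/j$. All shares are at least $1/(2q)$, and all but $O(\sqrt{nq})$ of them are $1-o(1)$. The exceptional agents contribute $O(\sqrt{nq}\,(2q)^{|p|})=o(n)$ to the sum of $p$-th powers, and $o(n)$ in absolute value to the sum of logarithms. Hence $W_p=1-o(1)$.

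*Reverse Direction.* Consider any EF allocation, and suppose first that $z$ holds the trigger. Then $a_{q+1}$ has no backward edge, and the argument of Lemma 3 continues through the whole staircase. By Lemma 2, the shares of the staircase agents have $p$-mean $(1+o(1))/\rho_p(n)$.

The gadget agents do not affect this estimate:

- For $p=1$, their shares sum to at most $1$.
- For $p\ne0,1$, their $p$-th powers sum to at most $\gamma(2q)^{|p|}=o(n^{1-p})$.
- For $p=0$, they change the average logarithm by $O(\gamma\ln n/n)=o(1)$.

Thus $W_p=(1+o(1))/\rho_p(n)$ whenever $z$ holds the trigger.

Suppose instead that $z$ does not hold the trigger. She must then hold all her edges to clauses, so every clause holds an edge to one of her literals. That literal can reach her maximum value only by holding her variable edge. The literals who hold their variable edges are consistent, and setting them true satisfies the formula.

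On a sufficiently large satisfiable formula, the assumed algorithm returns an EF allocation of welfare at least $(1-o(1))/((1-\varepsilon)\rho_p(n))$. In that allocation $z$ cannot hold the trigger, so we can read off a satisfying assignment. ∎

## 5 Multigraphs and Hypergraphs

Once two agents share several items, EF can force items onto agents who do not value them [13]. We use this to remove the first $\mu$ terms of the harmonic sum.

**Theorem 4.** *For $2\le\mu\le n/4$, there is a $(2,\mu)$-instance with $n$ agents that admits an EF allocation and has the following properties. The shares in every EF allocation sum to at most $\ln(n/\mu)+5$. The shares in some allocation sum to at least $n-2\mu-3-\ln(n/\mu)$.*

*Proof.* Take $\mu$ pairs of agents, followed by steps $a_1,\dots,a_k$ with $k=n-2\mu-3$, and then a landing triangle. The steps and the landing form a clique.

Put $K=2^{\mu+1}$. In each pair $(x,y)$, the two agents share $\mu$ parallel edges $g_0,\dots,g_{\mu-1}$, and both value $g_h$ at $w(g_h)=K-2^h$. Agent $y$ has no other edges. Agent $x$ has a forward edge to every step and every landing agent. She values these edges equally, at $1$ in total. The steps and the landing have valuations as in a staircase, so $b_j=\mu+j-1$.

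An EF allocation exists. In each pair, give $g_0$ to $y$, and give $x$ the edge $g_1$ and all her forward edges. Give $g_2,\dots,g_{\mu-1}$ to distinct $y$-agents of other pairs. The steps take their forward edges, and the triangle is oriented consistently. Every agent $i$ has utility $u_i^{\max}$ and values at most one item of any other bundle.

Now consider any EF allocation and any pair. Let $A$ and $B$ be the index sets of the pair's parallel edges held by $x$ and $y$, respectively. By Lemma 1, $B\neq\emptyset$. Let $\varphi\le1$ be the value to $x$ of the forward edges she holds. Since neither agent envies the other,
$$0\ \le\ w(B)-w(A)=K(|B|-|A|)+\sum_{h\in A}2^h-\sum_{h\in B}2^h\ \le\ \varphi\ \le\ 1 .$$
The difference of the two sums is nonzero and smaller than $K/2$ in absolute value. It follows that $|A|=|B|$, that this difference is $1$, and that $\varphi=1$.

The largest index $h\in A\cup B$ must lie in $A$. A difference of $1$ then forces $A=\{h\}$ and $B=\{0,\dots,h-1\}$, so $h=1$. Hence $x$ and $y$ both have utility $K-1$ and share at most $2/\mu$.

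Since $\varphi=1$ in every pair, all the $x$-agents hold their forward edges. The argument of Lemma 3 now gives $a_j$ the share $1/(\mu+j)$, and each landing agent the share $1/(n-\mu-1)$. The sum of all shares is at most $4+\ln(n/\mu)+1$.

Finally, giving each step her backward edges yields a sum of at least $\sum_{j=1}^k\big(1-\frac1{\mu+j}\big)\ge k-\ln(n/\mu)$. ∎

The proof of Theorem 2 does not extend to this setting, because a Pareto improvement can now create envy. We must enrich the poorer agents with bundles that nobody else prefers, and also find safe places for all the remaining items. We use the following rounding theorem.

**Lemma 5 (Beck and Fiala [2]).** *Let $H$ be a real matrix whose columns have $\ell_1$-norm at most $\Delta$. For every vector $x$ with entries in $[0,1]$, there is a $0/1$ vector $y$ with $\|H(y-x)\|_\infty\le\Delta$.*

**Theorem 5.** *Let $r\ge2$, $\mu\ge1$ and $T=28r^2\mu$. In an $(r,\mu)$-instance, let $\Phi$ be an EF allocation that no EF allocation Pareto dominates. Then the $j$-th largest share in $\Phi$ is at least $1/(j+T)$ whenever $j+T\le n/(10r)$. In particular, the shares sum to at least $\ln(n/\mu)-\ln(290r^3)$.*

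*Proof.* Put $t=j+T$ and $\tau=1/t$. Let $P$ be the set of agents with share at least $\tau$, and suppose for a contradiction that $|P|<j$. Then $Q=N\setminus P$ is nonempty.

For each agent $k$, put $c_k=\max\{s_k(\Phi_k),\tau\}$. Since $\Phi$ is EF, every bundle of $\Phi$, and hence every single item, has share at most $c_k$ for $k$.

We keep the bundles of $P$ and redistribute the set $M'$ of all other items among $Q$. For $i\in Q$ we have $s_i(M')\ge1-j\tau=T\tau$.

*Step 1: Finding sets that cause no envy.* Fix $i\in Q$ and consider the items of $M'$ that she values. Join two of them if some other agent values both. This graph has maximum degree at most $(r-1)(\mu-1)$, so it has a proper colouring with $r\mu$ colours.

Let $A_i$ be the colour class that $i$ likes best. Every other agent values at most one item of $A_i$, and
$$s_i(A_i)\ge\frac{T\tau}{r\mu}=28r\tau .$$

*Step 2: Making the sets disjoint and sparse.* Introduce a variable $x_{ig}=1/(4r)$ for each $i\in Q$ and $g\in A_i$. These values satisfy
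$$\sum_i x_{ig}\le\frac14\qquad\text{for each item } g,$$
$$\frac1{4\tau}\sum_{g\in A_i}s_i(g)\,x_{ig}\ge\frac74\qquad\text{for each } i\in Q,$$
$$\frac1{4r}\sum_{i\in Q\setminus\{k\}}\ \sum_{g\in A_i:\,s_k(g)>0}x_{ig}\le\frac n{16r^2}\qquad\text{for each } k\in N.$$

Across all the left-hand sides, the coefficients of any one variable sum to at most $1+\frac14+\frac14$. Apply Lemma 5 with $\Delta=3/2$, and let $B_i=\{g\in A_i:y_{ig}=1\}$. The three families of inequalities give, in order:

1. The sets $B_i$ are disjoint, because $\frac14+\frac32<2$.
2. We have $s_i(B_i)\ge\tau$ for all $i\in Q$.
3. Each agent $k$ values an item in at most $n/(4r)+6r$ of the sets $B_i$ with $i\ne k$.

*Step 3: Placing the remaining items.* Let $R=M'\setminus\bigcup_iB_i$. Call an item $g$ *large for $k$* if $s_k(g)>c_k/2$. Each agent has fewer than $2t$ large items. Two items *conflict* if some agent values both and at least one of them is large for her.

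An item is valued by at most $r$ agents, who together have at most $2rt$ large items. So any $m$ items span at most $2rtm$ conflicts, and one of them is in at most $4rt$ of these conflicts. Repeatedly removing such an item and reversing the order, we order $R$ so that every item conflicts with at most $4rt$ earlier ones.

Start with empty sets $D_b$ for $b\in Q$, and process $R$ in this order. Put the current item $g$ into a set $D_b$ such that

- (a) no agent who values $g$ values an item of $B_b$;
- (b) no item of $D_b$ conflicts with $g$;
- (c) every agent $k$ who values $g$ currently has $s_k(D_b)\le c_k/2$.

By property 3, condition (a) excludes at most $r\big(\frac n{4r}+6r+1\big)$ choices of $b$. Condition (b) excludes at most $4rt$ choices, and (c) excludes at most $2rt$. Counting $P$ as well, and using $6r^2+r\le t$, the number of unavailable agents is at most
$$\frac n4+2t+6rt\ \le\ \frac n4+7rt\ <\ n.$$
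So a valid choice always exists.

This process maintains $s_k(D_b)\le c_k$ for all $k$ and $b$. To see this, let $k$ value the new item $g$. If $g$ is large for $k$, then by (b) it is the only item of $D_b$ that she values. Otherwise, the bound follows from (c).

*Step 4: Checking envy-freeness.* Give $B_b\cup D_b$ to each $b\in Q$. All items are now allocated, and each agent $k$ has share at least $c_k$. The bundles of $P$ are unchanged, so each has share at most $c_k$ for her.

Consider $b\in Q\setminus\{k\}$. If $k$ values an item of $B_b$, then Step 1 and (a) show that it is the only item she values in $B_b\cup D_b$. Otherwise, her share from this bundle is $s_k(D_b)$. In both cases it is at most $c_k$.

The new allocation is therefore EF. It leaves $P$ unchanged and strictly improves every agent in $Q$, contradicting the choice of $\Phi$.

Finally, the shares in $\Phi$ sum to at least
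$$\sum_{t=T+1}^{\lfloor n/(10r)\rfloor}\frac1t\ \ge\ \ln\frac{n}{10r(T+1)}\ \ge\ \ln\frac n{290r^3\mu}.$$
If the sum is empty, the logarithms are negative and the bound still holds. ∎

**Corollary 2.** *Fix $r\ge2$. On $(r,\mu)$-instances, the price of EF for normalized utilitarian welfare is $(1+o(1))\,n/\ln(n/\mu)$ if $1\le\mu=o(n)$, and $\Theta(n)$ if $\mu=\Omega(n)$.*

*Proof.* Let $\mu=o(n)$. For the upper bound, apply Theorem 5 to an EF allocation of maximum utilitarian welfare. The lower bound follows from Theorem 1 when $\mu=1$, and from Theorem 4 otherwise.

For $\mu=\Omega(n)$, use Theorem 4 with multiplicity $\min\{\mu,\lfloor n/4\rfloor\}$. The price is at most $n$ because EF gives every agent a share of at least $1/n$. ∎

## 6 Concluding Remarks

Although envy-freeness never requires waste on a simple graph, its normalized utilitarian price there is only a logarithmic factor below the price for unrestricted additive valuations. At bounded rank, some asymptotic saving persists until two agents can share linearly many items.

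Several questions remain open. Theorem 5 says little when the rank is a large power of $n$, and it does not determine the leading constant of the Nash price on multigraphs. Our staircases also rely on the two endpoints of an edge valuing it differently, so symmetric valuations may have smaller prices.
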